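# Characterizing Free Operations by Monotonicity: Distillable Entanglement Determines the Closure of Bipartite LOCC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free operations do not increase resource monotones. We study the converse in finite dimensions. Our main result is that a bipartite channel is a limit of local operations and classical communication (LOCC) if and only if it never increases the two-way distillable entanglement when applied to part of a larger state. For every other bipartite channel, separable or not, enough parallel uses raise the distillable entanglement of some state from below any given $\varepsilon>0$ to at least $1$. We also treat general resource theories whose Kraus operators satisfy a covering condition that we call thinness. Examples are multipartite LOCC and stabilizer, strictly incoherent, and thermal operations. In a thin theory, one probe state for each pair of input and output systems decides exactly which channels are free. If the theory is also closed and convex and has full-rank free states, then the largest decrease of free conditional min-entropy that a channel can cause on decoupled systems equals its logarithmic global robustness.

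## I. Introduction

A quantum resource theory (QRT) begins with a set of free operations and derives from it the monotones, which are the quantities that these operations cannot increase [1]. Much of the subject concerns how much of the theory the monotones retain. For convertibility between objects, nothing is lost, since every closed and convex QRT has a complete set of monotones [2]–[4].

Ji and Chitambar [2] expressed such a set through the *free conditional min-entropy* (FCME), the uncertainty of an observer who is limited to free operations. They also showed that every resourceful channel gives an advantage in a one-shot task designed for that channel, and they asked what becomes of their theory in the asymptotic regime.

In those tasks a referee keeps a reference system or a hidden label out of the players' reach. A state conversion has no referee, because a free operation may act on every system present. It is therefore not clear that a resourceful channel must increase any monotone of states. This suggests two questions:

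1. Are the free operations exactly the channels that obey all the monotonicity laws of states?
2. Can a single law, attached to a standard asymptotic task, be enough?

Entanglement theory shows why these questions are difficult. Some separable channels are not limits of LOCC [5]. They create no entanglement, and on bipartite pure states they achieve nothing beyond LOCC [6]. Particular separable operations are known to increase particular monotones [7], [8], but a characterization has to handle every channel outside the closure of LOCC. We answer the first question for a broad class of theories and the second for bipartite LOCC.

### A. Main contribution

- We prove that the closure of bipartite LOCC is exactly the set of channels under which distillable entanglement is monotone, with reference systems allowed (Theorem 3). Under tensor powers, every other bipartite channel violates monotonicity by an unbounded factor.
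- In every thin QRT, we reduce the question of whether a channel is free to a single exact state conversion (Theorem 1).
- In every thin QRT that is closed and convex and has full-rank free states, we identify the global robustness of a channel with its largest violation of FCME monotonicity (Theorem 2).

### B. Organization of the paper

Section II fixes notation. Section III gives the entropic characterization for thin theories. Section IV gives the characterization of LOCC by distillation and can be read independently of Section III. Section V lists open questions. The technical proofs are in Appendices A–D.

## II. Preliminaries

### A. Notation

All systems are finite dimensional. Logarithms are natural, and $h$ is the binary entropy. We write $\pi$ for a maximally mixed state, $\varphi$ for a maximally entangled state, and $J_\Lambda=(\Lambda\otimes\mathrm{id})[\varphi]$ for the Choi state of $\Lambda$. The Hilbert–Schmidt and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The traceless part of a square matrix $M$ is $M^\circ$.

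### B. Resource theories and the FCME

A QRT specifies sets $\mathcal O^{A\to B}$ of free channels. We assume that they contain identities and partial traces, and that they are closed under composition and under tensoring with an identity. A state is free if its preparation is free. Closedness and convexity are assumed only where stated.

For states $\rho$ on $A$ and $\omega$ on $C$, the dual formula for the FCME [2] gives
$$H_\omega(\rho):=H^{\mathcal O}_{\min}(C|A)_{\rho^\top\otimes\omega}=-\log\sup_{\Psi\in\mathcal O^{A\to C}}\operatorname{tr}[\omega\Psi[\rho]].$$
Free operations on $\rho$ cannot decrease this quantity. The global robustness of a channel is defined by
$$1+R_{\rm glob}(\Lambda)=\inf\{\lambda:\ J_\Lambda\le\lambda J_\Psi\text{ for some free }\Psi\}.$$

### C. LOCC and distillable entanglement

An LOCC protocol has finitely many rounds and outcomes, with no bound on either. We write $\overline{\mathrm{LOCC}}$ for the closure of the resulting set of channels [9].

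Once all outcomes are refined and announced, a bipartite LOCC measurement is a finite tree with operators $A_v,B_v\ge0$ at each node $v$. Both equal $I$ at the root. When Alice acts, the children $c$ satisfy $\sum_cA_c=A_v$ and $B_c=B_v$, and similarly when Bob acts. A leaf $\ell$ has the effect $A_\ell\otimes B_\ell$. Conversely, every such tree can be implemented by LOCC.

The distillable entanglement $E_D(\rho)$ is the supremum of the rates $\liminf_n\frac1n\log K_n$ at which LOCC converts $\rho^{\otimes n}$ into maximally entangled states of rank $K_n$, with fidelity tending to one. It satisfies $E_D(\rho^{\otimes t})=tE_D(\rho)$.

## III. Characterization with the FCME

### A. Thin resource theories

Fix orthonormal bases of $A$ and $B$. The *blocks* of an operator $L:AR\to BR$ are the operators $(\langle b|\otimes I)L(|a\rangle\otimes I)$ on $R$, where $|a\rangle$ and $|b\rangle$ are basis vectors. The next definition says that free Kraus operators on a large system $R$ have few possible blocks. Blocks of small operator norm count for less.

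**Definition 1.** A QRT is *thin* if all systems $A,B$ have bases with the following property. For every $\delta>0$ there are a system $R$ of dimension $N>1/\delta$, a free state $\gamma_R\ge(1-\delta)\pi$, and a finite set $\mathcal N$ of operators on $R$ such that:

1. $\|X\|_2\le1$ for all $X\in\mathcal N$, and $\sum_{X\in\mathcal N}\exp(-\delta N/\|X\|_\infty^2)\le\delta$;
2. every free channel $AR\to BR$ has Kraus operators each of whose blocks $M$ either has $M^\circ=0$, or has $M^\circ/\|M^\circ\|_2$ within Hilbert–Schmidt distance $\delta$ of a sum of at most four elements of $\mathcal N$.

**Proposition 1.** *The following QRTs are thin:*

1. *any theory on two or more parties that contains the local operations and consists of separable channels;*
2. *any theory on qubits that contains the stabilizer operations and consists of channels whose Choi states are mixtures of stabilizer states;*
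3. *strictly incoherent operations;*
4. *thermal operations at a fixed positive temperature, and their closure, on systems with arbitrary Hamiltonians.*

The first case includes LOCC and $\overline{\mathrm{LOCC}}$. The proofs for this section are in Appendix A.

### B. Probe states and global robustness

**Theorem 1.** *Let $\mathcal O$ be thin, and let $A,B$ be systems. There are a system $R$ and a state $\rho$ on $AR$ such that, for every channel $\Lambda:A\to B$, the following are equivalent:*

1. *$\Lambda$ is free;*
2. *some free operation $AR\to BR$ converts $\rho$ into $(\Lambda\otimes\mathrm{id})[\rho]$.*

The free operation in statement 2 may act on $R$. It follows that every strict enlargement of a thin theory permits a new state conversion. This applies, for example, to the strict inclusion of LOCC in its closure [9], and to the strict inclusion of stabilizer operations in the completely stabilizer-preserving channels [10].

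**Theorem 2.** *Let $\mathcal O$ be thin, closed, and convex, with a full-rank free state on every system. For every channel $\Lambda:A\to B$,*
$$\log(1+R_{\rm glob}(\Lambda))=\sup_{R,\ \rho^{AR},\ \omega}\Big[H_\omega(\rho)-H_\omega\big((\Lambda\otimes\mathrm{id})[\rho]\big)\Big].$$

For trivial $A$, this is the formula for states in [2, Corollary 3]. For channels, [2, Theorem 3] uses entropies of dynamic systems, whereas Theorem 2 needs only entropies of states. The proofs protect a reference system inside a random subspace, an idea also used for quantum tamper detection [11], [12].

Some hypothesis such as thinness is necessary. Consider the closure of the noisy operations. For any unital $\Lambda$, the state $(\Lambda\otimes\mathrm{id})[\rho]$ is majorized by $\rho$ and is therefore reachable from $\rho$. Yet some unital channels are not limits of noisy operations [13].

## IV. Characterization with Entanglement Distillation

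### A. A single monotone determines the closure of LOCC

**Theorem 3.** *Let $\Lambda:AB\to A'B'$ be a channel shared by Alice and Bob. The following are equivalent:*

1. *$\Lambda\in\overline{\mathrm{LOCC}}$;*
2. *$E_D((\Lambda\otimes\mathrm{id})[\rho])\le E_D(\rho)$ for all reference systems $R_A,R_B$ and all states $\rho$ on $AR_A:BR_B$.*

*If these statements fail, then for every $\varepsilon>0$ there are an integer $k$ and a state $\rho$ with*
$$E_D(\rho)\le\varepsilon,\qquad E_D((\Lambda^{\otimes k}\otimes\mathrm{id})[\rho])\ge1.\tag{1}$$

The reference systems are needed, since $\Lambda$ may have classical outputs.

The closest earlier results concern states. Masanes [14] showed that every entangled state improves the single-copy teleportation fidelity of some other state; see also [15], [16]. Theorem 3 concerns asymptotic rates, and it includes channels that cannot create entanglement. For a separable $\Lambda$, neither the relative entropy of entanglement nor the Rains bound can establish (1), because $\Lambda$ increases neither of them. The upper bound on $E_D(\rho)$ must therefore use the sequential structure of LOCC. We capture that structure through games.

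### B. Games with product questions

**Definition 2.** A *game* $\mathsf G$ consists of a distribution $\mu(y,z)$ on a finite product set, states $\alpha_y$ and $\beta_z$, a finite answer set $\mathcal X$, and a payoff $g(y,z,x)\in[0,1]$. Alice receives $\alpha_y$ and Bob receives $\beta_z$. They are not told the labels $y,z$, and they jointly output an answer $x$. The supremum of the expected payoff over LOCC is $\operatorname{val}(\mathsf G)$.

The game is *regular* if $\mu>0$ everywhere and each family of states spans the Hermitian operators on its system. A *$\Lambda$-assisted strategy* applies $\Lambda$ to specified parts of the question systems and then uses LOCC.

**Lemma 1.** *If $\Lambda\notin\overline{\mathrm{LOCC}}$, then some regular game $\mathsf G$ has a $\Lambda$-assisted strategy with expected payoff greater than $\operatorname{val}(\mathsf G)$.*

This is the separation argument of [2], combined with Buscemi's use of teleportation [17].

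We need to amplify the gap while Alice holds an additional system of uncontrolled size. An *auxiliary family* consists of states $\tau_{y,j}$ on $\mathbb C^m$, for $j\in[m]$, such that $\sum_j\tau_{y,j}=I$ for every $y$. Alice receives $\tau_{y,j}$ along with $\alpha_y$, where $j$ is uniform and independent of $(y,z)$.

A score $s(y,j,z)\in[0,1]$ is *admissible* if there is a POVM $\{K_x\}$ on $\mathbb C^m$ with
$$\sum_js(y,j,z)\tau_{y,j}\le\sum_xg(y,z,x)K_x\qquad\text{for all }y,z.\tag{2}$$
For $m=1$, the payoff of any fixed answer is an admissible score.

**Proposition 2.** *Let $\mathsf G$ be regular and let $\gamma>0$. There is $\delta>0$, depending only on $\mathsf G$ and $\gamma$, such that the following holds for every $n$ and every auxiliary family. Let $M$ be the transcript of an LOCC protocol on $n$ independent instances with labels $(Y_i,J_i,Z_i)$. Let each $s_i$ be an admissible score chosen as a function of $M$ and $(Y_l,J_l)_{l<i}$. Then*
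$$\Pr\Big[\sum_{i=1}^ns_i(Y_i,J_i,Z_i)\ge(\operatorname{val}(\mathsf G)+\gamma)n\Big]\le e^{-\delta n}.$$

Lemma 1 and Proposition 2 are proved in Appendix B. The proof of the proposition adapts the change-of-measure method of Tyagi and Watanabe [18] and adds a step that rounds classical protocols to quantum ones. The product form of the questions matters, since parallel repetition can fail for entangled questions [19].

### C. From games to distillation

A *guessing game* is a game with payoff $\mathbf 1[x=\xi(y)]$, where $\xi(y)\in\mathcal X\cup\{\perp\}$. A strategy may abstain, which earns nothing. We say that a strategy has *parameters $(s,q)$* if it makes a guess with probability $q>0$ and makes a correct guess with probability $s$.

**Proposition 3.** *If $\Lambda\notin\overline{\mathrm{LOCC}}$, then for every $\varepsilon>0$ there are an integer $k$, a regular guessing game $\mathsf G$, and a $\Lambda^{\otimes k}$-assisted strategy with parameters $(s,q)$ such that*
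$$0<\operatorname{val}(\mathsf G)\le\varepsilon s^2/q.$$

**Proposition 4.** *Let $\mathsf G$ be a regular guessing game with value $v>0$. There are $\vartheta\in(0,1)$ and a bipartite state $\rho$, whose systems include the question systems, such that*
$$E_D(\rho)\le25v\vartheta^2.$$
*Moreover, if a channel $\Gamma$ admits a $\Gamma$-assisted strategy with parameters $(s,q)$, then*
$$E_D((\Gamma\otimes\mathrm{id})[\rho])\ge\vartheta^2s^2/(2q).$$

The proofs are in Appendices C and D. Both hide a key in one of several random bases, as in information locking [20]. The state in Proposition 4 hides the phase of a Bell pair, as private states do [21], [22]. Its upper bound passes through local hypothesis testing, following [23]. The analysis of the test is inspired by the approximation of communication rectangles by juntas [24].

*Proof of Theorem 3.* If $\Lambda\in\overline{\mathrm{LOCC}}$, then LOCC approximates each $\Lambda^{\otimes n}$ to any accuracy. This gives statement 2.

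Otherwise, apply Proposition 3 with $\varepsilon/100$, and then Proposition 4. With $a=\vartheta^2s^2/(2q)\in(0,1]$, we obtain
$$E_D(\rho)\le\varepsilon a/2,\qquad E_D((\Lambda^{\otimes k}\otimes\mathrm{id})[\rho])\ge a.$$
Taking $\lceil1/a\rceil\le2/a$ copies proves (1). Now choose $\varepsilon<1$ and apply the copies of $\Lambda$ one at a time. At least one application increases $E_D$, so statement 2 fails. ∎

## V. Conclusions and Discussions

### A. Summary of results

In a thin theory, the order on states determines the free operations. If the theory is closed and convex with full-rank free states, the FCME also determines the global robustness of every channel. For the closure of bipartite LOCC, the whole family of monotones can be replaced by distillable entanglement alone.

### B. Open questions and outlook

Our proof of Theorem 3 uses very large reference systems and gives no useful estimate of the largest increase of $E_D$ under one use of a channel. Determining that increase would give an asymptotic counterpart of Theorem 2. The entropy identity used in Appendix B involves two parties, and we make no multipartite claim in Theorem 3. It is also natural to ask whether the rate of magic-state distillation determines the stabilizer operations.

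## Appendix A: Entropic characterization

### A. Proof of Proposition 1

*Case 1.* Let $R$ consist of two systems of dimension $\sqrt N$, held by the first two parties. In product bases, every block has the form $E\otimes F$. Its traceless part is
$$E^\circ\otimes F+(\operatorname{tr}E/\sqrt N)\,I\otimes F^\circ,$$
which is an orthogonal sum of two products. It therefore suffices to approximate each product $X$ with $\|X\|_2\le1$, to within $\delta/2$, by a sum of two elements of $\mathcal N$.

Write $X=X'+X''$, where $X'$ collects the singular values greater than $\eta$. Then $X'$ is a sum of at most $\eta^{-2}$ rank-one product operators, and $\|X''\|_\infty\le\eta$. Volume estimates show that the possible $X'$ have a $\delta/4$-net of size $e^{O(\sqrt N)}$, and that the possible $X''$ have one of size $e^{C_\delta N+O(\sqrt N)}$. Here $C_\delta$ does not depend on $\eta$, and we choose each net inside the set that it covers.

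Let $\mathcal N$ be the union of the two nets. The sum in Definition 1 is at most
$$e^{O(\sqrt N)-\delta N}+e^{C_\delta N+O(\sqrt N)-\delta N/\eta^2}.$$
For small fixed $\eta$, this tends to zero as $N\to\infty$.

*Case 2.* Let $R$ have $r$ qubits. The Kraus operators can be chosen so that their vectorizations are multiples of stabilizer states. The same then holds for their blocks in the computational basis. Up to scalars there are $2^{O(r^2)}$ such blocks. Let $\mathcal N$ consist of their normalized traceless parts, multiplied by a $\delta$-net of phases. The sum is at most $O(1/\delta)\,2^{O(r^2)}e^{-\delta2^r}$, which tends to zero.

*Case 3.* The blocks are *monomial*, meaning that each row and each column has at most one nonzero entry. The traceless part of a block is the orthogonal sum of its diagonal and off-diagonal parts, and both are monomial.

Split a monomial $X$ with $\|X\|_2\le1$ as $X'+X''$, where $X'$ contains the entries of modulus greater than $N^{-1/4}$. The possible $X'$ have a $\delta/4$-net of size $e^{O(\sqrt N\log N)}$. The possible $X''$ have one of size $e^{O(N\log N)}$, and they satisfy $\|X''\|_\infty^2\le N^{-1/2}$. The sum again tends to zero.

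*Case 4.* Give $R$ a nondegenerate Hamiltonian of small norm, so that its Gibbs state dominates $(1-\delta)\pi$. Free channels are covariant under time translation, so they have Kraus operators that each shift the energy by a definite amount. In energy eigenbases the blocks are monomial, and Case 3 applies. ∎

### B. A random subspace

**Lemma 2.** *Let $\mathcal O$ be thin, let $d=\dim A$, and let $\varepsilon\in(0,1)$. There are a system $R$ as in Definition 1, with $\delta\le\varepsilon$, and an isometry $V:\mathbb C^d\otimes\mathbb C^k\to R$ with the following property. With $\Pi=VV^\dagger$, every block $M$ in Definition 1 with $M^\circ\ne0$ satisfies*
$$\|\Pi M^\circ\Pi\|_2<\varepsilon\|M^\circ\Pi\|_2.\tag{3}$$

*Proof.* Put $p_0=(\varepsilon/20)^2$, and take $\delta$ sufficiently small in terms of $p_0$ and $d$. Let $\Pi$ be a Haar-random projector of rank $pN=dk$, where $p_0/2\le p\le p_0$.

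We use concentration on the unitary group [25]: a real function that is $L$-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2/L^2}$, where $c>0$ is universal.

For $X\in\mathcal N$, Schur's lemma gives $\mathbb E\|\Pi X^\circ\Pi\|_2^2\le p^2$. The function $\|\Pi X^\circ\Pi\|_2$ is $O(\|X\|_\infty)$-Lipschitz. For $X,Y\in\mathcal N$, the function $\operatorname{tr}[X^{\circ\dagger}Y^\circ\Pi]$ has mean $p\operatorname{tr}[X^{\circ\dagger}Y^\circ]$, and it is $O(\min\{\|X\|_\infty,\|Y\|_\infty\})$-Lipschitz.

By Definition 1 and a union bound, except with probability $O(\delta+\delta^2)$ we have, for all $X,Y\in\mathcal N$,
$$\|\Pi X^\circ\Pi\|_2\le2p,\qquad\big|\operatorname{tr}[X^{\circ\dagger}Y^\circ(\Pi-pI)]\big|\le p/100.$$
Fix such a $\Pi$ and normalize $\|M^\circ\|_2=1$. Then $M^\circ$ is within $\delta$ of a sum of at most four operators $X^\circ$. Hence
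$$\|\Pi M^\circ\Pi\|_2\le8p+\delta\le9p,$$
$$\|M^\circ\Pi\|_2\ge\sqrt{p(1-\delta)^2-0.16p}-\delta\ge\sqrt p/2.$$
The ratio is at most $18\sqrt p<\varepsilon$. ∎

Below we write $\mathcal E[X]=V(X\otimes I/k)V^\dagger$.

### C. Proof of Theorem 1

Apply Lemma 2 with $\varepsilon=1/2$. Let $\rho_0=(\varphi+\pi)/2$ on $A\otimes\mathbb C^d$, and let $\rho=(\mathrm{id}\otimes\mathcal E)[\rho_0]$. Statement 1 clearly implies statement 2.

Conversely, suppose that $\Psi$ is free and $\Psi[\rho]=(\Lambda\otimes\mathrm{id})[\rho]$. The input has support $A\otimes\operatorname{ran}\Pi$, and the output is supported in $B\otimes\operatorname{ran}\Pi$. Every block $M$ of every Kraus operator therefore preserves $\operatorname{ran}\Pi$. Thus $\Pi M^\circ\Pi=M^\circ\Pi$, and (3) forces $M^\circ=0$.

It follows that $\Psi=\Psi_0\otimes\mathrm{id}$, where $\Psi_0\otimes\mathrm{id}$ and $\Lambda\otimes\mathrm{id}$ agree on $\rho_0$. Taking marginals gives $\Psi_0[\pi]=\Lambda[\pi]$, and then $J_{\Psi_0}=J_\Lambda$. Hence $\Lambda=\operatorname{tr}_R\Psi[\,\cdot\otimes\gamma_R]$ is free. ∎

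### D. Proof of Theorem 2

If $J_\Lambda\le\lambda J_\Psi$ with $\Psi$ free, then $\Lambda$ decreases each $H_\omega$ by at most $\log\lambda$. This proves one inequality.

For the other, let $0<\lambda<1+R_{\rm glob}(\Lambda)$. Convex separation gives an operator $0\le W\le I$ such that
$$\operatorname{tr}[WJ_\Lambda]>\lambda w,\qquad w:=\max_{\Psi\in\mathcal O^{A\to B}}\operatorname{tr}[WJ_\Psi]>0.$$
Apply Lemma 2. Put $\rho=(\mathrm{id}\otimes\mathcal E)[\varphi]$ and $\Omega=k(\mathrm{id}\otimes\mathcal E)[W]$. Then $\operatorname{tr}[\Omega(\Lambda\otimes\mathrm{id})[\rho]]=\operatorname{tr}[WJ_\Lambda]$.

Let $\Psi:AR\to BR$ be free. Write each Kraus operator as $L_0\otimes I+L'$, where $L'$ has traceless blocks. Let $\Psi_0$ be the completely positive map with Kraus operators $L_0$. The cross terms vanish in $\operatorname{tr}_R\Psi[\,\cdot\otimes\pi]$. Therefore, in the completely positive order,
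$$\Psi_0\le\operatorname{tr}_R\Psi[\,\cdot\otimes\pi]\le(1-\varepsilon)^{-1}\operatorname{tr}_R\Psi[\,\cdot\otimes\gamma_R].$$
Thus $\operatorname{tr}[WJ_{\Psi_0}]\le w/(1-\varepsilon)$.

Summing over all blocks of all Kraus operators, trace preservation gives $\sum\|M\Pi\|_2^2=d^2k$ and $\sum|\operatorname{tr}M/N|^2\le d$. Hence $\sum\|M^\circ\Pi\|_2^2\le4d^2k$. Since $\Omega\le I\otimes\Pi$ and $\rho\le I\otimes\Pi/k$, inequality (3) gives
$$\sum_{L'}\operatorname{tr}[\Omega L'\rho L'^\dagger]\le\frac1k\sum\|\Pi M^\circ\Pi\|_2^2\le4d^2\varepsilon^2.$$
By the triangle inequality,
$$\operatorname{tr}[\Omega\Psi[\rho]]^{1/2}\le\sqrt{w/(1-\varepsilon)}+2d\varepsilon.$$
Take $\omega=\Omega/\operatorname{tr}\Omega$ and let $\varepsilon\to0$. The supremum in the theorem is then at least $\log\lambda$. ∎

## Appendix B: Concentration for LOCC games

### A. Proof of Lemma 1

Consider the POVM that first applies $\Lambda$ and then has each party perform a Bell measurement on their output and an additional local input.

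If this POVM were a limit of LOCC measurements, the parties could feed halves of locally prepared maximally entangled states into the additional inputs and apply the teleportation corrections. This would place $\Lambda$ in $\overline{\mathrm{LOCC}}$.

Hence some linear functional $\{K_x\}\mapsto\sum_x\operatorname{tr}[K_xW_x]$, with each $W_x$ Hermitian, is larger on this POVM than its supremum over LOCC. Choose spanning families of states and a uniform $\mu$. Expand $W_x=\sum_{y,z}\mu(y,z)g(y,z,x)\,\alpha_y\otimes\beta_z$, and rescale $g$ affinely into $[0,1]$. ∎

### B. Rounding a classical protocol

In the rest of this appendix, implicit constants depend only on the regular game $\mathsf G$.

**Lemma 3.** *Consider a finite randomized classical protocol in which Alice knows $y$, Bob knows $z$, and each leaf $\ell$ specifies an answer. Suppose that operators $\hat A_\ell,\hat B_\ell\ge0$ satisfy*
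$$\sum_{\ell,y,z}\mu(y,z)\Big|\Pr(\ell|y,z)-\operatorname{tr}[\hat A_\ell\alpha_y]\operatorname{tr}[\hat B_\ell\beta_z]\Big|\le\eta,\tag{4}$$
*where $0<\eta\le1$. Then the expected payoff is at most $\operatorname{val}(\mathsf G)+O(\eta^{1/3})$.*

*Proof.* The probability of reaching a node $v$ factors as $a_v(y)b_v(z)$. These nonnegative functions equal $1$ at the root and obey the sum rules of Section II-C.

Let $\bar a_v,\bar b_v$ be their uniform averages. Then $w_v=\bar a_v\bar b_v$ is the probability of reaching $v$ on independent uniform inputs. Discard the nodes with $w_v=0$.

By regularity, there is a linear map from functions of $y$ to Hermitian operators that sends $y\mapsto\operatorname{tr}[A\alpha_y]$ to $A$. Let $A_v$ be the image of $a_v$, and define $B_v$ in the same way. These operators obey the sum rules, equal $I$ at the root, and have norms $O(\bar a_v)$ and $O(\bar b_v)$. They need not be positive.

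Put $W_x=\sum_{y,z}\mu(y,z)g(y,z,x)\,\alpha_y\otimes\beta_z\ge0$. By (4), the classical payoff equals
$$\sum_\ell\operatorname{tr}[(A_\ell\otimes B_\ell)W_{x(\ell)}]+O(\eta).\tag{5}$$

Let $\nu$ be the operator-norm distance to the positive cone. Averaging over $z$ in (4), and using $\mu>0$, gives $\sum_\ell w_\ell\,\nu(A_\ell/\bar a_\ell)=O(\eta)$. The same holds for Bob.

Call a node *bad* if $\nu(A_v/\bar a_v)$ or $\nu(B_v/\bar b_v)$ exceeds $\theta/2$, where $\theta=\eta^{1/3}$. Under $w$, both normalized operators are martingales, and $\nu$ is convex. By Doob's inequality, the probability of ever reaching a bad node is $O(\eta/\theta)$.

Set $\tilde A_v=(A_v+\theta\bar a_vI)/(1+\theta)$, and similarly for Bob. At a good node, $\tilde A_v\ge\theta\bar a_vI/4$. Suppose that Alice acts at a good node $v$, and let $p_v$ be the conditional $w$-probability of moving to a bad child. Then
$$\sum_{c\text{ good}}\tilde A_c\le\tilde A_v+O(p_v\bar a_v)I\le(1+Cp_v/\theta)\tilde A_v$$
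for a constant $C$. Divide Alice's operators at the good children, and at all their descendants, by $1+Cp_v/\theta$. Replace the bad children by one leaf that carries the positive remainder. Doing this for both parties, from the root down, produces a valid LOCC tree.

A leaf whose whole path is good now has the effect $\lambda_\ell\tilde A_\ell\otimes\tilde B_\ell$, where
$$1\ge\lambda_\ell\ge1-\frac C\theta\sum_{v\text{ above }\ell}p_v.$$
The $w$-weighted total of the last sum over these leaves is at most the probability of reaching a bad node. The new leaves have nonnegative payoff. The LOCC payoff is therefore at least (5) minus $O(\theta+\eta/\theta^2)=O(\eta^{1/3})$. ∎

### C. Proof of Proposition 2

Write $X_i=(Y_i,J_i)$ and $M=(M_1,\dots,M_r)$, with Alice speaking in odd rounds. Let $P$ be the joint law of $(X,Z,M)$. Given the labels, the input is a product state. Under $P$, each message therefore depends only on the earlier messages and on the speaker's labels.

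Suppose that the event in the proposition has probability greater than $e^{-\delta n}$. Let $Q$ be $P$ conditioned on this event, so that $D(Q\|P)\le\delta n$. All entropies below are taken under $Q$. Choose $i$ uniformly and independently, and put
$$X_*=X_i,\qquad Z_*=Z_i,\qquad U_t=(i,X_{<i},Z_{>i},M_{\le t}).$$

*Step 1: the conditioned process is nearly a protocol on one instance.* Define
$$\kappa=\sum_{t\text{ odd}}I(M_t;Z_*|X_*U_{t-1})+\sum_{t\text{ even}}I(M_t;X_*|Z_*U_{t-1}).$$
Summing $H(X_{<i}Z_{\ge i}|M_{\le t})-H(X_{\le i}Z_{>i}|M_{\le t})$ over $i$ gives $H(Z|M_{\le t})-H(X|M_{\le t})$. This is the Csiszár sum identity. It implies that
$$e_t:=nH(Z_*|X_*U_t)-H(Z|XM_{\le t})=nH(X_*|Z_*U_t)-H(X|ZM_{\le t}).$$
The chain rule gives $e_t\ge0$. Telescoping over $t$ yields
$$n\kappa=\sum_{t\text{ odd}}I(M_t;Z|XM_{<t})+\sum_{t\text{ even}}I(M_t;X|ZM_{<t})+e_0-e_r.$$
The two sums together are at most $\mathbb E_QD(Q_{M|XZ}\|P_{M|XZ})$. Also,
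$$e_0\le\sum_i\mathbb E_Q[-\log P(Z_i|X_i)]-H(Z|X)\le D(Q_{XZ}\|P_{XZ}).$$
Hence $\kappa\le\delta$, whatever the number of rounds.

*Step 2: the posteriors are nearly quantum.* Given $X_{<i}$ and $Z_{>i}$, the labels $X_{>i}$, $Z_{<i}$, and $(X_i,Z_i)$ are mutually independent under $P$. Averaging over the first two shows that, for $U=U_t$,
$$P(y,j,z|U)=\frac{\mu(y,z)}m\operatorname{tr}[A_U(\alpha_y\otimes\tau_{y,j})]\operatorname{tr}[B_U\beta_z]\tag{6}$$
for some $A_U,B_U\ge0$. Let $p$ and $q$ be the laws of $(X_*,Z_*)$ given $U$, under $P$ and $Q$ respectively.

The conditional law $P(X_i|X_{<i},Z,M_{\le t})$ does not depend on $Z_{<i}$. The chain rule and convexity therefore give $\mathbb E_QD(q_{X|Z}\|p_{X|Z})\le\delta$. Reversing the order of the instances gives the same bound for $Z|X$.

In total variation distance, put $\eta_1=\|q-q_Zp_{X|Z}\|$ and $\eta_2=\|q-q_Xp_{Z|X}\|$. By Pinsker's inequality, both have mean at most $\sqrt\delta$.

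By (6), the distributions $p_{X|Z=z}$ all dominate $\mu_{\min}$ times one fixed distribution, where $\mu_{\min}=\min\mu$. This kernel therefore contracts total variation by the factor $1-\mu_{\min}$, and
$$\|q-p\|\le\eta_2+\|q_X-p_X\|\le\eta_2+\eta_1+(1-\mu_{\min})\|q-p\|.$$
Consequently,
$$\mathbb E_Q\|q-p\|\le2\sqrt\delta/\mu_{\min}.\tag{7}$$
This bound does not depend on $m$.

*Step 3: a classical strategy for $\mathsf G$.* On input $(y,z)$, Alice samples $j$ uniformly and privately. She also announces an independent sample of $U_0$ drawn from $Q$. The parties then generate messages with the kernels $Q(M_t|X_*U_{t-1})$ and $Q(M_t|Z_*U_{t-1})$. Kernels conditioned on null events may be chosen arbitrarily.

By Step 1, Pinsker's inequality, and (7) at $t=0$, the resulting law of $(X_*,Z_*,U_r)$ is within $O(\sqrt\delta)$ of its law under $Q$. By (7) at $t=r$, it is also within $O(\sqrt\delta)$ of
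$$\hat P(U,y,j,z)=Q(U)P(y,j,z|U),\qquad U=U_r.$$

The value of $U$ determines the score $s_i$, and hence a POVM $\{K_x\}$ as in (2). Alice finally announces the answer $x$ with probability
$$\frac{\operatorname{tr}[A_U(\alpha_y\otimes K_x)]}{\operatorname{tr}[A_U(\alpha_y\otimes I)]}.$$
By (2) and (6), the expected payoff under $\hat P$ is at least the expected score under $\hat P$. The expected score under $Q$ is at least $\operatorname{val}(\mathsf G)+\gamma$. The classical strategy therefore earns at least $\operatorname{val}(\mathsf G)+\gamma-O(\sqrt\delta)$.

After summing over $j$, we have
$$\hat P(U,x,y,z)=\mu(y,z)\frac{Q(U)}m\operatorname{tr}[A_U(\alpha_y\otimes K_x)]\operatorname{tr}[B_U\beta_z].$$
Thus (4) holds for the leaves $\ell=(U,x)$ with $\eta=O(\sqrt\delta)$. Lemma 3 gives $\gamma\le O(\delta^{1/6})$. This is a contradiction once $\delta$ is small enough in terms of $\mathsf G$ and $\gamma$. ∎

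## Appendix C: Construction of the guessing game

### A. Incompatible bases

Given $L$ orthonormal bases of $\mathbb C^m$, let $u_{x,j}$ be the projector onto vector $j$ of basis $x$. Put $\Pi_x^S=\sum_{j\in S}u_{x,j}$.

**Lemma 4.** *For every $L$ there is $\theta_L\in(0,1/2)$ such that $L$ independent Haar-random bases satisfy*
$$\sum_x\Pi_x^S\le2I\qquad\text{for all }S\subseteq[m]\text{ with }|S|\le\theta_Lm,\tag{8}$$
*with probability tending to one as $m\to\infty$.*

*Proof.* The block Gram matrix gives $\|\sum_x\Pi_x^S\|_\infty\le1+(L-1)\max_{x\ne x'}\|\Pi_x^S\Pi_{x'}^S\|_\infty$. Each norm on the right is at most twice the largest overlap between points of $1/4$-nets of the two unit spheres. Each net has at most $9^{2|S|}$ points.

Two independent Haar-random vectors have overlap greater than $1/(2L)$ with probability at most $e^{-(m-1)/(4L^2)}$. The failure probability is therefore at most
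$$L^2e^{mh(\theta_L)}9^{4\theta_Lm}e^{-(m-1)/(4L^2)},$$
which tends to zero for small $\theta_L$. ∎

### B. Proof of Proposition 3

Repeat the game of Lemma 1 independently $k$ times. Declare a win when the average payoff reaches the midpoint between the LOCC value and the $\Lambda$-assisted payoff. Fix $\varepsilon_0\le\min\{\varepsilon/80,1/3\}$.

For large $k$, Proposition 2 with $m=1$ shows that LOCC wins with probability at most $\varepsilon_0$. By the law of large numbers, the $\Lambda^{\otimes k}$-assisted strategy wins with probability at least $3/4$.

From now on, $y,z,x$ refer to the repeated game. Let $L$ be its number of answers, and let $\mathrm{Win}(y,z)$ be its set of winning answers.

*The new game.* Let $p=2^{-\lceil\log_2L\rceil}$, let $d$ be a large power of two, and fix a projector of rank $pd$ on $\mathbb C^d$. Let $T_1,\dots,T_m$ be its conjugates under the Clifford group, with each group element used equally often. The number $m$ can be made arbitrarily large.

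The Clifford group is a unitary 2-design [26]. Hence $\mathbb E_jT_j=pI$, and every state $\beta$ satisfies
$$\mathbb E_j\big(\operatorname{tr}[\beta T_j]/p-1\big)^2\le1/(pd).\tag{9}$$

Choose bases satisfying (8). The referee samples $(y,z)$, together with independent uniform $x$ and $j$. Alice receives $\alpha_y\otimes u_{x,j}$, and Bob receives $\beta_z\otimes T_j/(pd)$. The target is $\xi=x$ if $x\in\mathrm{Win}(y,z)$, and $\xi=\perp$ otherwise.

*The assisted strategy.* The parties play the repeated game and obtain an answer $x'$. Alice measures her additional system in basis $x'$ and announces the outcome $j'$. Bob measures $\{T_{j'},I-T_{j'}\}$. They guess $x'$ on the first outcome and abstain on the second.

If $x'=x$, they always make a guess. They are therefore correct with probability at least $3/(4L)$.

If $x'\ne x$, Bob's first outcome has probability $p$ on average over Haar-random bases. By Markov's inequality and Lemma 4, for large $m$ we can choose bases satisfying (8) for which the total probability of making a guess is at most $1/L+2p\le3/L$.

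*The LOCC value.* Fix an LOCC strategy, and let $P_1$ be the resulting law. Let $P_0$ be the law when Bob's additional state is replaced by $I/d$.

For a leaf $\ell$ and a label $z$, contract $B_\ell$ with $\beta_z$ and normalize the result, when it is nonzero, to a state $\beta_{\ell,z}$ on $\mathbb C^d$. Then
$$P_1(\ell,j|x,y,z)=P_0(\ell,j|x,y,z)\operatorname{tr}[\beta_{\ell,z}T_j]/p.$$
Let $S_\ell$ contain those $j$ for which $\operatorname{tr}[\beta_{\ell,z}T_j]/p<1-\varepsilon_0/L$ for some $z$. By (9) and a union bound over $z$, taking $d$ large ensures that $|S_\ell|\le\theta_Lm$ for every leaf of every strategy.

For fixed $(x,y,z)$, the total variation distance between $P_1$ and $P_0$ is at most
$$\varepsilon_0/L+P_0(j\in S_\ell|x,y,z).$$
The probability of a correct guess is therefore at most
$$\frac{\varepsilon_0}L+\frac1L\,\mathbb E_{y,z}\sum_{x\in\mathrm{Win}(y,z)}\Big[P_0(\text{guess}=x|y,z)+P_0(j\in S_\ell|x,y,z)\Big].\tag{10}$$
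Here we used that, under $P_0$, both additional systems are maximally mixed after averaging over $j$, whatever $x$ is.

The first term in the brackets is the answer distribution of an LOCC strategy for the repeated game. Its expected sum is at most $\varepsilon_0$.

For the second term, consider another strategy for the repeated game. Alice prepares her additional system maximally entangled with a copy that she sets aside, and Bob prepares $I/d$. They run the given protocol. Alice then measures the copy with the effects $(\Pi_x^{S_\ell})^\top/2$, which can be completed to a POVM by (8). This strategy answers $x$ with probability at least $P_0(j\in S_\ell|x,y,z)/2$. The second expected sum is thus at most $2\varepsilon_0$, and (10) is at most $4\varepsilon_0/L$.

*Regularity.* Take $(y,x,j,\xi)$ as Alice's label and $(z,j)$ as Bob's. Add labels whose states span the Hermitian operators, assigning the target $\perp$ to Alice's new labels. Mix the prior with the uniform distribution on all pairs of labels, with weight $\varepsilon_0/L$.

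The resulting guessing game is regular, and its value lies in $(0,5\varepsilon_0/L]$. The assisted strategy has $s\ge1/(2L)$ and $q\le4/L$. Hence the value is at most $80\varepsilon_0s^2/q\le\varepsilon s^2/q$. ∎

## Appendix D: Proof of Proposition 4

### A. The state

Let $L=|\mathcal X|$, and let $d_B$ be the dimension of Bob's question system. We choose the parameters in the following order.

1. Put $\theta=\min\{\theta_L,v\}$. Let $\mathsf G'$ be the game $\mathsf G$ with the payoff changed to the constant $\theta$ whenever $\xi(y)=\perp$. Then $\operatorname{val}(\mathsf G')\le2v$.
2. Take $\delta$ from Proposition 2 for $\mathsf G'$ and $\gamma=v$.
3. Choose $0<\vartheta<\min\{\delta,1/4\}$, and then $\epsilon\in(0,1/2)$ with $3h(\epsilon)\le v\vartheta^2$.
4. Put $\sigma=24v$ and $\kappa=1/(32d_B)$. Take $d$ to be a sufficiently large power of two, and put $m=d^2-1$.

This order is possible because $\delta$ does not depend on $m$.

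Let $\Sigma_1,\dots,\Sigma_m$ be the nonidentity Hermitian Pauli strings on $\mathbb C^d$. Choose bases satisfying (8). Set $\tau_{y,j}=u_{\xi(y),j}$ if $\xi(y)\ne\perp$, and $\tau_{y,j}=I/m$ otherwise. On a pair of qubits shared by Alice and Bob, define
$$\Delta=\tfrac12(|00\rangle\langle00|+|11\rangle\langle11|),\qquad\chi=\tfrac12(|00\rangle\langle11|+|11\rangle\langle00|).$$
Give $\mathbb C^m$ to Alice and $\mathbb C^d$ to Bob. For $0\le t\le1$, define the state
$$\rho_t=\sum_{y,z,j}\frac{\mu(y,z)}m\,\alpha_y\otimes\beta_z\otimes\tau_{y,j}\otimes\frac{\Delta\otimes I+t\,\mathbf 1[\xi(y)\ne\perp]\,\chi\otimes\Sigma_j}d.$$
The state $\rho_0$ is separable. We prove the proposition for $\rho=\rho_\vartheta$.

### B. The lower bound

After $\Gamma$ has been applied, the parties complete the assisted strategy. They discard the copy if they abstain. If they guess $x$, Alice measures $\mathbb C^m$ in basis $x$ and announces the outcome $j'$. Bob measures $\Sigma_{j'}$ and flips the phase of his qubit if the outcome is $-1$.

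Since $\operatorname{tr}[\Sigma_j\Sigma_{j'}]=d\,\mathbf 1[j=j']$, a retained pair of qubits is in the state $\Delta+t\chi$, where
$$t=\vartheta\Pr[j'=j,\ \xi(y)\ne\perp\mid\text{a guess is made}]\ge\vartheta s/q.$$
Hashing [27] distills this state at the rate $\log2-h((1+t)/2)\ge t^2/2$. A fraction $q$ of the copies is retained, so the overall rate is at least $\vartheta^2s^2/(2q)$.

### C. The upper bound

Fix an LOCC test on $n$ copies, and let $a_t$ be its acceptance probability on $\rho_t^{\otimes n}$. We will show that
$$a_\vartheta\le\big((1+\vartheta)e^{-\delta}\big)^n+2^{-n}+\sqrt{2a_0e^{25v\vartheta^2n}}.\tag{11}$$

Let $\zeta=(y,z,j)$ collect the labels of all copies. Introduce independent uniform signs $w_i$, and prepare the last factor of copy $i$ in the state $(\Delta\otimes I+w_i\chi\otimes\Sigma_{j_i})/d$. This ensemble averages to $\rho_0^{\otimes n}$.

Probabilities and expectations below refer to the resulting law $P$ of $(\ell,\zeta,w)$, where $\ell$ is the leaf reached. Put $\mathcal A=\{i:\xi(y_i)\ne\perp\}$ and
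$$F_t=\mathbb E\Big[\prod_{i\in\mathcal A}(1+tw_i)\,\Big|\,\ell,\zeta\Big].$$
Then $\mathbb EF_t=1$ and $a_t=\mathbb E[\mathbf 1_{\rm accept}F_t]$.

*Step 1: the exposed copies.* For $T\subseteq[n]$, write $w_T=\prod_{i\in T}w_i$ and $\Sigma_{j_T}=\bigotimes_{i\in T}\Sigma_{j_i}$. Omit leaves with zero effect, and define
$$c_T=\mathbb E[w_T|\ell,\zeta],\qquad b_T(\ell,j)=\frac{\|\operatorname{tr}_{(\mathbb C^d)^{\otimes n}}[B_\ell\Sigma_{j_T}]\|_2}{\operatorname{tr}B_\ell}.$$
We have
$$P(\ell|\zeta)c_T=d^{-n}\operatorname{tr}\big[(A_\ell\otimes B_\ell)(\alpha_y\otimes\beta_z\otimes\tau_{y,j}\otimes\chi^{\otimes T}\otimes\Delta^{\otimes T^c}\otimes\Sigma_{j_T})\big].$$
Both $\chi$ and $\Delta$ have trace norm one. Hence
$$P(\ell|\zeta)|c_T|\le b_T(\ell,j)\cdot d^{-n}\operatorname{tr}[A_\ell(\alpha_y\otimes\tau_{y,j}\otimes I)]\operatorname{tr}B_\ell.\tag{12}$$
By completeness of the measurement, the factor multiplying $b_T$ sums over $\ell$ to $(4d_B)^n$.

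Define the *exposed set* $E=E(\ell,j)$ as follows. Start with $E=\varnothing$. While some $T$ has $b_T(\ell,j)>\kappa^n$ and $|T\setminus E|>\epsilon n$, replace $E$ by $E\cup T$, choosing the first such $T$ in a fixed order. This takes at most $1/\epsilon$ steps.

For the final $E$, put $r=\sum_{T:|T\setminus E|>\epsilon n}|c_T|$. Every $T$ in this sum has $b_T\le\kappa^n$. By (12),
$$\mathbb Er\le2^n\kappa^n(4d_B)^n=4^{-n}.\tag{13}$$

*Step 2: few copies are exposed.* Fix $\ell$, sets $S\subseteq T$, and the labels $j_{T\setminus S}$. Let $Y$ be obtained from $B_\ell\Sigma_{j_{T\setminus S}}/\operatorname{tr}B_\ell$ by tracing out the copies of $\mathbb C^d$ outside $S$. Then $\|Y\|_2\le\|Y\|_1\le1$. Parseval's identity for Pauli strings gives
$$\sum_{j_S}b_T(\ell,j)^2\le d^{|S|}\|Y\|_2^2\le d^{|S|}.$$
Thus at most $\kappa^{-2n}d^{|S|}$ choices of $j_S$ give $b_T>\kappa^n$.

There are at most $4^{n/\epsilon}$ possible sequences of sets in the construction of $E$. For a fixed sequence with union $E$, apply the preceding count at each step. At most $\kappa^{-2n/\epsilon}d^{|E|}m^{n-|E|}$ strings $j$ produce that sequence. Since $d/m\le m^{-1/3}$, the set $\mathcal H_\ell=\{j:|E(\ell,j)|>\sigma n\}$ satisfies
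$$|\mathcal H_\ell|\le C^nm^{n-\sigma n/3},\qquad C=(4/\kappa^2)^{1/\epsilon}.$$
The constant $C$ does not depend on $d$ or $n$.

Let $p_\ell$ be the uniform distribution on $\mathcal H_\ell$. Define the lists
$$S_i(\ell,j_{<i})=\{j_i:\ p_\ell(j_i|j_{<i})\ge1/(\theta m)\},$$
taking a list to be empty when the conditional distribution is undefined. Each list has at most $\theta m$ elements.

If $j\in\mathcal H_\ell$ lies in its list at exactly $N$ positions, then
$$C^{-n}m^{\sigma n/3-n}\le p_\ell(j)\le\theta^{-n}m^{N-n}.$$
For $d$ large, independently of $n$ and of the test, this forces $N\ge\sigma n/4=6vn$.

The scores $s_i=\frac12\mathbf 1[j_i\in S_i]$ are admissible for $\mathsf G'$. To see this, complete the effects $\Pi_x^{S_i}/2$ to a POVM, using (8). This gives (2) when $\xi(y)\ne\perp$. When $\xi(y)=\perp$, inequality (2) follows from $|S_i|\le\theta m$.

After averaging over $w$, the qubit pairs and the systems $\mathbb C^d$ are in a fixed separable state, which the parties can prepare themselves. Proposition 2 therefore applies. On the event $|E|>\sigma n$, the total score is at least $3vn\ge(\operatorname{val}(\mathsf G')+v)n$. Hence
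$$P(|E|>\sigma n)\le e^{-\delta n}.\tag{14}$$

*Step 3: only the exposed copies affect the likelihood.* Put $Z=e^{nh(\epsilon)}$ and
$$G_t=\mathbb E\Big[\prod_{i\in\mathcal A\cap E}(1+tw_i)\,\Big|\,\ell,\zeta\Big].$$
We claim that, for $0\le t\le1/2$,
$$F_t\le ZG_t+2^nr,\qquad G_t\le ZF_t+2^nr.\tag{15}$$
Consider the two expansions
$$F_t=\sum_{S\subseteq\mathcal A\setminus E}t^{|S|}\,\mathbb E\Big[w_S\prod_{i\in\mathcal A\cap E}(1+tw_i)\,\Big|\,\ell,\zeta\Big],$$
$$G_t=\sum_{S\subseteq\mathcal A\setminus E}(-t)^{|S|}\,\mathbb E\Big[w_S\prod_{i\in\mathcal A\setminus S}(1+tw_i)\,\Big|\,\ell,\zeta\Big].$$
At most $Z$ sets have $|S|\le\epsilon n$. Each such term in the first sum is at most $G_t$. Each such term in the second sum is at most $F_t$, because $t\le1+tw_i$.

Every other term is a combination of distinct $c_T$ with $T\supseteq S$, with coefficients of modulus at most one. It is therefore at most $r$. This proves (15). Together with (13) and $\mathbb EF_t=1$, it gives $\mathbb EG_t\le2Z$.

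*Step 4: a second-moment bound.* Let $\vartheta'=2\vartheta/(1+\vartheta^2)\le1/2$. Since $(1+\vartheta w_i)^2=(1+\vartheta^2)(1+\vartheta'w_i)$, Jensen's inequality gives
$$G_\vartheta^2\le e^{\vartheta^2|E|}G_{\vartheta'}.$$
Split $a_\vartheta$ according to whether $|E|>\sigma n$. On that event, use (14) and $F_\vartheta\le(1+\vartheta)^n$. On its complement, use (13), (15), and the Cauchy–Schwarz inequality. This gives
$$a_\vartheta\le\big((1+\vartheta)e^{-\delta}\big)^n+2^{-n}+Z\sqrt{a_0\cdot2Ze^{\sigma\vartheta^2n}}.$$
Since $\sigma=24v$ and $Z^3\le e^{v\vartheta^2n}$, inequality (11) follows.

*Step 5: distillation.* Consider protocols that distill $\rho_\vartheta^{\otimes n}$ into maximally entangled states of rank $K_n$, with fidelity tending to one. Without changing the rate, we may take each $K_n$ to be a power of two.

Follow each protocol by a random Clifford unitary $U\otimes\bar U$ and measurements in the computational basis, and accept if the two outcomes agree. This LOCC test has the effect $\varphi+(I-\varphi)/(K_n+1)$. Thus $a_\vartheta\to1$. A separable state has fidelity at most $1/K_n$ with $\varphi$, so $a_0\le2/K_n$.

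Because $\vartheta<\delta$, the first two terms of (11) tend to zero. Hence $\limsup_n\frac1n\log K_n\le25v\vartheta^2$. ∎
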